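\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ew}{\mathsf{e}}
\newcommand{\cp}{\mathsf{cap}}
\DeclareMathOperator{\Lip}{Lip}
\allowdisplaybreaks

\begin{document}
\title{On the Long-Term Memory of Insertion Mutation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In-vivo DNA storage places data in a sequence that keeps mutating. Earlier work on mutation systems describes the frequencies of $k$-tuples after many mutations. We ask how much of the starting word can be recovered from an exact read of the whole mutated word. We study insertion laws, in which every step inserts a word from a fixed finite library, independently of the context, at a uniformly random position. For these laws, the limiting frequencies never depend on the starting word.

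We relate the memory of the system to the monoid in which every library word equals the identity. If all symbols are equal in this monoid, no positive rate survives. If the monoid is infinite, data can be stored forever at a positive rate, even when the zero-error capacity is zero. The remaining case, a finite monoid with unequal symbols, is only partly resolved. We also characterize the insertion laws under which all starting words of a given length become indistinguishable. Finally, we prove an all-or-nothing threshold for a library of $d^{\rho\ell}$ random words of length $\ell$ over $d$ symbols. As $\ell\to\infty$, the capacity tends in probability to $\log d$ if $\rho<1/2$, and is zero with high probability if $\rho>1/2$.
\end{abstract}

\section{Introduction}

Data can be written into the genome of a living organism, which then protects and copies it \cite{shipman}. The price is that the stored sequence continues to evolve. Errors accumulate without bound, and in time the original symbols form a vanishing part of the sequence. A basic question is whether any data can outlive this process.

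Two lines of research bear on this question. The first treats mutations as worst-case errors. For example, the codes of \cite{jain} correct any number of tandem duplications of a fixed length by means of a root that duplications preserve. The second treats mutations as random. The entropy of several duplication models was studied in \cite{polya}, and almost sure convergence of $k$-tuple frequencies under duplications and substitutions was proved in \cite{lou}.

Our starting point is the work of Elishco \cite{elishco}, which considers laws that replace a symbol by an arbitrary random word of a fixed mean length. It expresses the limiting frequencies through the eigenvectors of a $k$-substitution matrix, and finds conditions under which the starting word has no effect on them. Koram and Elishco \cite{koram} have since added a central limit theorem. These results concern short subwords, whereas a decoder may read the entire word.

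In this paper we study what such a decoder can recover under insertion laws, the subclass in which a random word from a finite library is inserted at a random position. All these laws look alike to the spectral method: the eigenvalues of their $k$-substitution matrices are determined by $k$, the alphabet size and the mean insertion length. Their memories, however, range from none to nearly perfect. Let $\cM$ be the monoid obtained by setting every library word equal to $1$. We prove three results.
\begin{enumerate}
\item If any two symbols can be confused after the same number of steps, however small the probability, then all starting words of a given length become indistinguishable. This condition is also necessary. Moreover, if all symbols are equal in $\cM$, then every code of positive rate fails after a bounded number of mutations per symbol.
\item If $\cM$ is infinite, then some codes of positive rate can be decoded correctly at all times simultaneously, with probability tending to one. This holds even when $\cM$ grows too slowly to carry a positive rate by itself.
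\item For a random library of words of length $\ell$ over $d$ symbols, the capacity jumps from nearly $\log d$ to zero as the size of the library passes $d^{(1/2+o(1))\ell}$.
\end{enumerate}

Repeated insertion of words is a classical operation on formal languages \cite{ehr}, and Markov chains that insert relators have been used to sample trivial words in groups \cite{erj}. Using $\cM$ for zero-error codes is the analog of using roots in \cite{jain}. The proof of the first result is in the spirit of the Choquet--Deny theorem \cite{cd}. The second combines martingales of Kesten--Stigum type \cite{ks} with Lipschitz harmonic functions, which we construct by adapting an idea of Shalom and Tao \cite{st} to non-symmetric walks on monoids. The value $1/2$ in the third comes from Gromov's threshold for random groups \cite{gromov,oll04}. The closest result there is Ollivier's theorem that random groups below the threshold have nearly maximal growth \cite{oll06}. It does not apply directly, since neither our library words nor our codewords may contain inverse symbols, but we use its method of counting diagrams.

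The rest of the paper proceeds as follows. Section~\ref{sec:pre} defines the model, its capacity and its monoid. Sections~\ref{sec:forget}, \ref{sec:inf} and~\ref{sec:random} prove the three results in order. Section~\ref{sec:conc} discusses what remains open, and two technical proofs appear in the appendix.

\section{Preliminaries}\label{sec:pre}

Let $\cA$ be an alphabet of size $d\geq2$, and let $\cA^*$ be the set of finite words over $\cA$, including the empty word $\ew$. A word of length $m$ has $m+1$ \textbf{gaps}: one before each symbol and one at the end. We write $\log$ for the binary logarithm, and $C$ for constants that may change from line to line.

\begin{definition}
An \textbf{insertion law} is a probability distribution $p$ whose support $\cR$, called the \textbf{library}, is a finite set of non-empty words. A mutation step chooses a gap uniformly and inserts into it an independent word $r\sim p$. We denote by $S^w(n)$ the word obtained from $w$ after $n$ steps, and we set $\lambda=\sum_r p(r)|r|$.
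\end{definition}

In the terms of \cite{elishco}, this is the average $\tau$-mutation law $\vartheta(a)=ar$ with $\tau=\lambda+1$, applied to $w$ preceded by one fixed symbol. That symbol stays in front, and we omit it. If all library words have the same length, the law is a $\tau$-mutation law.

The following claim, proved in the appendix, shows that the $k$-substitution matrices $\bM^{(k)}$ of \cite{elishco} have a spectrum that does not depend on the content of the library.

\begin{claim}\label{cl:spec}
For an insertion law, the characteristic polynomial of $\bM^{(k)}$ depends only on $d$, $k$ and $\tau$. The eigenvalue $\tau+k-1$ is simple, and all others lie in $\{1,\dots,k\}$. For $|w|\geq k$, the $k$-tuple frequencies of $S^w(n)$ converge in probability to a limit that does not depend on $w$.
\end{claim}

We measure memory in two ways.

\begin{definition}
A law \textbf{forgets} if, whenever $|w|=|w'|$, the total variation distance between $S^w(n)$ and $S^{w'}(n)$ tends to $0$ as $n\to\infty$. A rate $R$ is \textbf{achievable} if, for all large $m$, there are codes $\cC_m\subseteq\cA^m$ with $|\cC_m|\geq2^{Rm}$ and decoders $\psi_m:\cA^*\to\cC_m$ such that
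\[
\lim_{m\to\infty}\ \min_{w\in\cC_m}\Pr\big(\psi_m(S^w(n))=w\text{ for all }n\geq0\big)=1 .
\]
The \textbf{capacity} $\cp$ is the supremum of the achievable rates. The \textbf{zero-error capacity} $\cp_0$ is defined by requiring these probabilities to equal $1$.
\end{definition}

The \textbf{monoid of the law} is
\[
\cM=\langle\,\cA\mid r=1\text{ for }r\in\cR\,\rangle .
\]
Thus two words are equal in $\cM$ when one can be turned into the other by inserting and deleting library words. A \textbf{descendant} of a word is obtained by insertions alone.

It will be useful to count insertions. Make $\cA^*\times\Z$ a monoid by $(u,i)(v,j)=(uv,i+j)$, identify $u$ with $(u,0)$, and let each insertion increase the second coordinate by one. Write $x\sim x'$ if the pairs $x,x'$ have a common descendant.

\begin{lemma}\label{lem:confl}
Words $u,v$ are equal in $\cM$ if and only if $(u,j)\sim(v,0)$ for some $j\in\Z$.
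\end{lemma}
\begin{IEEEproof}
If $x_1$ and $x_2$ are each obtained from $x$ by one insertion, then performing both insertions gives a pair that is one insertion away from each. (Insertions into the same gap are placed side by side.) By induction, any two descendants of $x$ have a common descendant. Hence $\sim$ is transitive, so it is the equivalence relation generated by insertions. Dropping the second coordinate gives the lemma.
\end{IEEEproof}

Let $g_m$ be the number of elements of $\cM$ represented by words of length $m$, and note that $g_{m+m'}\leq g_mg_{m'}$. By Lemma~\ref{lem:confl}, a code has a zero-error decoder exactly when its words are distinct in $\cM$. Therefore
\begin{equation}\label{eq:zero}
\cp\ \geq\ \cp_0=\lim_{m\to\infty}\frac1m\log g_m .
\end{equation}

We use the continuous-time embedding that is standard for urns \cite{ak}. Each gap receives an insertion at rate $1$, independently of the others, and is then replaced by $|r|+1$ new gaps. Let $N_t$ be the number of insertions up to time $t$, and let $X^w_t=(S^w(N_t),N_t)$. The number of gaps $Y_t\geq N_t$ is a branching process with bounded offspring. All its moments are finite, and $\E Y_t=(|w|+1)e^{\lambda t}$.

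Let $\gamma_t$ be the distribution of $X^{\ew}_t$. We write convolution of measures on $\cA^*\times\Z$ as a product, and identify elements with point masses. Since gaps evolve independently, for $w=w_1\cdots w_m$ the distribution of $X^w_t$ is
\begin{equation}\label{eq:prod}
\gamma_t\,w_1\,\gamma_t\,w_2\cdots w_m\,\gamma_t .
\end{equation}

\section{Forgetting the starting word}\label{sec:forget}

In this section we show that a confusion between symbols that is merely possible eventually becomes complete. We begin with the two statements.

\begin{theorem}\label{th:forget}
An insertion law forgets if and only if $(a,0)\sim(b,0)$ for all $a,b\in\cA$. If all library words have the same length, this holds if and only if all symbols are equal in $\cM$.
\end{theorem}

\begin{theorem}\label{th:converse}
Fix an insertion law and a rate $R>\log g_1$. There is a constant $T$ such that, for codes of length $m$ and size at least $2^{Rm}$, the average probability of decoding correctly after $n\geq Tm$ steps tends to $0$ as $m\to\infty$. The convergence is uniform over $n$, the code and the decoder, even if the decoder knows $n$. In particular $\cp\leq\log g_1$, and $\cp=0$ if all symbols are equal in $\cM$.
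\end{theorem}

\begin{example}\label{ex:forget}
Let $\cA=\{0,1\}$ and $\cR=\{01,00\}$. The word $001$ is obtained in one step both from $0$ and from $1$. Hence the law forgets and $\cp=0$, however small $p(00)$ is. We will see in Example~\ref{ex:signals} that the capacity becomes positive when $00$ is removed from the library.
\end{example}

Both theorems follow from the next lemma. The idea is that an old symbol has a new opportunity to be confused in every unit of time, and that forcing one of many opportunities to succeed hardly changes the process.

\begin{lemma}\label{lem:key}
Let $x=(a,i)$ and $x'=(b,j)$ with $a,b\in\cA$ and $x\sim x'$. Then for all integers $t\geq1$,
\[
\|\gamma_t\,x\,\gamma_t-\gamma_t\,x'\gamma_t\|_1\leq C/\sqrt t .
\]
\end{lemma}
\begin{IEEEproof}
A common descendant can be written as $\alpha x\beta=\alpha'x'\beta'$, where $\alpha,\beta,\alpha',\beta'$ are descendants of $(\ew,0)$. The numbers $q=\gamma_1(\alpha)\gamma_1(\beta)$ and $q'=\gamma_1(\alpha')\gamma_1(\beta')$ are positive.

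Start the process from $x$ and mark its symbol. For $s=0,\dots,t-1$, let $E_s$ be the event that the two gaps adjacent to the marked symbol at time $s$ grow into $\alpha$ and $\beta$, respectively, by time $s+1$. Given the history up to time $s$, this event has probability $q$. The events $E_s$ are therefore independent. Define $E'_s$ in the same way for the process started from $x'$, using $\alpha'$ and $\beta'$.

Given $E_s$, the state at time $s+1$ is $\xi\,\alpha x\beta\,\zeta$, where $\xi$ and $\zeta$ account for everything outside the two gaps and the marked symbol. The distribution of $(\xi,\zeta)$ depends neither on $x$ nor on the conditioning. Since $\alpha x\beta=\alpha'x'\beta'$, the unmarked state at time $s+1$ has the same distribution in the first process given $E_s$ as in the second given $E'_s$. By the Markov property, the same is true at time $t$.

The mixtures $\frac1t\sum_s\Pr(\cdot\mid E_s)$ and $\frac1t\sum_s\Pr(\cdot\mid E'_s)$ thus induce the same distribution at time $t$. The first has density $(qt)^{-1}\sum_s\mathbf 1_{E_s}$ with respect to the unconditioned process. This density has mean $1$ and variance at most $1/(qt)$, and likewise for the second. The distance in the lemma is therefore at most $(qt)^{-1/2}+(q't)^{-1/2}$.
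\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:forget}]
If $(a,0)\not\sim(b,0)$, then $S^a(n)$ and $S^b(n)$ have disjoint supports for every $n$, so the law does not forget.

Conversely, assume the condition and let $|w|=|w'|=m$. Changing one symbol at a time in \eqref{eq:prod}, Lemma~\ref{lem:key} shows that the distributions of $X^w_t$ and $X^{w'}_t$ are within $Cm/\sqrt t$ of each other. On the event $N_t\leq n$, the word after $n$ steps is obtained from $X_t$ by $n-N_t$ further steps. Hence the distance between $S^w(n)$ and $S^{w'}(n)$ is at most $Cm/\sqrt t+2\Pr(N_t>n)$. Let $n\to\infty$ and then $t\to\infty$.

If all library words have the same length, then $(a,j)\sim(b,0)$ forces $j=0$. The last assertion now follows from Lemma~\ref{lem:confl}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:converse}]
Choose a set $\cA_0$ of $g_1$ symbols that are distinct in $\cM$. By Lemma~\ref{lem:confl}, every symbol $a$ has a representative $\bar a\in\cA_0$ and an integer $\kappa(a)$ with $\hat a:=(a,\kappa(a))\sim\bar a$. Fix an integer $t$, write $\gamma=\gamma_t$, and let
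\[
\nu=\sum_{a\in\cA}(\gamma\hat a\gamma-\gamma\bar a\gamma)^+ .
\]
Then $\gamma\hat a\gamma\leq\gamma\bar a\gamma+\nu$ for all $a$, and the mass $\epsilon$ of $\nu$ is at most $C/\sqrt t$. We take $t$ so large that $\log(g_1+d\epsilon)<R$.

Define the measures $\mu_0=\gamma$, $\mu_1=\sum_{a\in\cA_0}\gamma a\gamma+\nu$, and
\[
\mu_m=\sum_{a\in\cA_0}\gamma\,a\,\mu_{m-1}+\sum_{a\in\cA}\nu\,\hat a\,\mu_{m-2}.
\]
Applying the inequality above to the first three factors gives, by induction, $\gamma\hat w_1\gamma\cdots\hat w_m\gamma\leq\mu_m$ for every $w\in\cA^m$. Also by induction, $\mu_m$ has mass at most $(g_1+d\epsilon)^m$. The dominated measure is the distribution of $X^w_t$ with its counter shifted by $\sum_i\kappa(w_i)$, and this shift takes at most $Cm$ values. Hence
\[
\sum_x\max_{w\in\cA^m}\Pr(X^w_t=x)\leq Cm\,(g_1+d\epsilon)^m .
\]
Consequently, any randomized decoder that sees $X_t$ has average success probability at most $Cm(g_1+d\epsilon)^m2^{-Rm}$, which tends to $0$.

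When $N_t\leq n$, such a decoder can simulate the word after $n$ steps. Now $N_t$ is a sum of $m+1$ independent, identically distributed variables of mean at most $e^{\lambda t}$. With $T=2e^{\lambda t}$ we get $\Pr(N_t>Tm)\to0$, which completes the proof.
\end{IEEEproof}

\section{Insertion laws with an infinite monoid}\label{sec:inf}

We now turn to laws that remember. The main result of this section places no condition on the probabilities or on the growth of $\cM$.

\begin{theorem}\label{th:inf}
If the monoid of an insertion law is infinite, then $\cp>0$.
\end{theorem}

For instance, every library of fewer than $d$ words has positive capacity. Indeed, some non-zero assignment of integer weights to the symbols then gives every library word weight zero, so $\cM$ is infinite.

When $g_m$ grows subexponentially, \eqref{eq:zero} gives nothing. Instead of the value of the whole word in $\cM$, we will use the values of all its prefixes. We first find a function of these values whose local averages survive the mutations, and then store the data in those averages.

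\subsection{Signals}

Let $\pi$ be a homomorphism from $\cA^*$ onto a monoid, with $\pi(r)=1$ for all $r\in\cR$. The \textbf{state} of a gap is the image under $\pi$ of the prefix to its left. Inserting $r$ into a gap in state $x$ replaces it by gaps in states
\[
x,\quad x\pi(r_1),\quad x\pi(r_1r_2),\quad\dots,\quad x\pi(r)=x,
\]
and changes no other state.

Let $U$ be the submonoid of elements that have a right inverse, and let $P\subseteq U$ be the finite set of images of prefixes of library words. For $f:U\to\mathbb C$ define
\[
Qf(x)=\frac1\lambda\sum_{r\in\cR}p(r)\sum_{j=1}^{|r|}f\big(x\pi(r_1\cdots r_j)\big),\qquad
\Lip(f)=\sup_{x\in U,\ s\in P}|f(xs)-f(x)| .
\]
Note that $Q$ is a Markov operator on $U$.

\begin{definition}
A \textbf{signal} is a non-constant function $f$ with $\Lip(f)\leq1$ and $Qf=zf+c$ for constants $z,c$, where either $z=1$, or else $c=0$ and $1/2<\Re z\leq1$.
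\end{definition}

Theorem~\ref{th:inf} is the combination of the next two claims.

\begin{claim}\label{cl:exists}
If $\cM$ is infinite, then there is a signal for some choice of $\pi$.
\end{claim}

\begin{claim}\label{cl:code}
If there is a signal for some choice of $\pi$, then $\cp>0$.
\end{claim}

\begin{example}\label{ex:signals}
Let $\cA=\{0,1\}$ and $\cR=\{01\}$. Every word is equal in $\cM$ to a word $1^i0^j$ that is no longer, so $\cp_0=0$. Let $\pi:\cA^*\to\Z$ count zeros minus ones. Then $f(x)=x$ satisfies $Qf=f+1/2$, and so $\cp>0$.

Claim~\ref{cl:code} also covers some finite monoids. For $\cR=\{0,11\}$ we have $\cM=\Z/2\Z$. The function $f(x)=(-1)^x/2$ has eigenvalue $p(0)/(2-p(0))$, so $\cp>0$ when $p(0)>2/3$.
\end{example}

\begin{IEEEproof}[Proof of Claim~\ref{cl:exists}]
If some symbol occurs in no library word, let $\pi$ count its occurrences modulo $2$. Then $Q$ is the identity and any non-constant $f$ is a signal. We may thus assume that every symbol occurs in the library, and we let $\pi$ be the natural map onto $\cM$.

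We first show that $P$ generates $U$. If $\pi(v\bar v)=1$, then $v\bar v$ and $\ew$ have a common descendant by Lemma~\ref{lem:confl}. This word has a gap in state $\pi(v)$, and all states in a descendant of $\ew$ are products of elements of $P$.

Right multiplication by an element of $U$ is injective. If $U$ were finite, it would therefore be a group. Every $\pi(a)$ would then have the form $s^{-1}s'$ with $s,s'\in P$, and $\cM=U$ would be finite. Hence the undirected graph on $U$ with edges $\{x,xs\}$, $s\in P$, is infinite and connected, with degrees at most $2|P|$. It has vertices at every distance from $1$.

Put $\bar Q=(I+Q)/2$. For $j\geq1$, the operator norm of $(I-Q)\bar Q^j$ on bounded functions is at most
\[
2^{-j}\sum_i\left|\binom ji-\binom j{i-1}\right|=2^{1-j}\binom{j}{\lfloor j/2\rfloor}\leq\frac2{\sqrt j}.
\]
Let $h$ be the indicator of the ball of radius $3j$ around $1$, and let $L_i=\Lip((I-Q)^i\bar Q^{3j}h)$. The function $\bar Q^{3j}h$ equals $1$ at the vertex $1$ and vanishes at distance $6j+1$, so $L_0\geq1/(7j)$. On the other hand,
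\[
L_3\leq16j^{-3/2}<(5j^{-1/6})^3L_0 .
\]
There is therefore a first $i\in\{0,1,2\}$ with $L_{i+1}\leq5j^{-1/6}L_i$, and for it $L_i>0$. After normalizing, we obtain $f_j$ with $\Lip(f_j)=1$ and $\Lip((I-Q)f_j)\leq5j^{-1/6}$.

Choose $x_j\in U$ and $s_j\in P$ with $|f_j(x_js_j)-f_j(x_j)|\geq1/2$, and set $\tilde f_j(y)=f_j(x_jy)-f_j(x_j)$. Left translation commutes with $Q$ and does not increase $\Lip$. In particular, $|\tilde f_j(y)|$ is at most the distance from $1$ to $y$. Along a subsequence, $s_j$ equals a fixed $s$ and $\tilde f_j$ converges pointwise to some $f$. Then $\Lip(f)\leq1$, $|f(s)-f(1)|\geq1/2$, and $\Lip((I-Q)f)=0$. Since the graph is connected, $Qf-f$ is constant.
\end{IEEEproof}

\subsection{From a signal to a code}

Fix a signal $f$ and define
\[
F_t(x)=e^{\lambda(1-z)t}f(x)-\lambda ct,\qquad\omega(x)=1+|f(x)| .
\]
Start from a single gap in state $x\in U$, and let $x_1,\dots,x_{Y_t}$ be the states of its descendant gaps at time $t$, from left to right. Put
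\[
W_t=e^{-\lambda t}Y_t,\qquad Z_t=e^{-\lambda t}\sum_{i\leq Y_t}F_t(x_i),\qquad
Z^*_t=e^{-\lambda t}\max_{k\leq Y_t}\Big|\sum_{i\leq k}F_t(x_i)\Big| .
\]
We need the following estimate, whose proof is in the appendix.

\begin{lemma}\label{lem:max}
The processes $W_t$ and $Z_t$ are martingales. Moreover, $\E\sup_tW_t^2\leq C$ and $\E\sup_t(Z^*_t)^2\leq C\omega(x)^2$.
\end{lemma}

\begin{IEEEproof}[Proof of Claim~\ref{cl:code}]
\emph{Two blocks.} The function $Qf=zf+c$ is not constant, and $Qf(x)$ is a convex combination of the numbers
\[
A(x,r)=\frac1{|r|}\sum_{j=1}^{|r|}f\big(x\pi(r_1\cdots r_j)\big).
\]
Hence $A$ takes at least two values. Given $(x,r)$, choose $v,\bar v$ with $\pi(v)=x$ and $\pi(v\bar v)=1$. The average of $f$ over the gaps of $vr^j\bar v$ tends to $A(x,r)$ as $j\to\infty$. Taking powers of two such words, we find words $u_0,u_1$ of a common length $L$, with $\pi(u_0)=\pi(u_1)=1$, whose averages $\mu_0,\mu_1$ over their first $L$ gaps differ. Put $\Delta=|\mu_0-\mu_1|$ and $\delta=1/800$.

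\emph{The code.} Let $K$ be a large constant, $\Lambda=KL$ and $N=\lfloor m/\Lambda\rfloor$. As in \cite{lev}, choose greedily a set $\cB\subseteq\{0,1\}^N$ in which no two words have a common subsequence of length at least $0.99N$. With $s=\lfloor N/100\rfloor$, each choice excludes at most $\binom Ns^22^s\leq2^{0.2N}$ words, so $|\cB|\geq2^{0.8N}$. Encode $b\in\cB$ as $u_{b_1}^K\cdots u_{b_N}^K$, padded on the right to length $m$. For large $m$ the rate is at least $1/(2\Lambda)$.

\emph{The decoder.} Suppose the received word has $Y$ gaps, in states $x_1,\dots,x_Y$. Define $\hat t$ by $e^{\lambda\hat t}=Y/(m+1)$, and put $H=\Lambda e^{\lambda\hat t}$. An interval $I$ of gaps with states in $U$ \emph{reads} the bit $\beta$ if $(1-\delta)H\leq|I|\leq(1+\delta)H$ and
\begin{equation}\label{eq:read}
\Big|\sum_{j\in J}\big(F_{\hat t}(x_j)-\mu_\beta\big)\Big|\leq\frac{\delta\Delta H}2\qquad\text{for every subinterval }J\subseteq I .
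\end{equation}
A word $b\in\cB$ \emph{fits} if there are disjoint intervals $I_i$, for at least $(1-\delta)N$ indices $i$ and ordered as those indices, such that $I_i$ reads $b_i$. The decoder outputs the codeword of a word that fits, if there is one.

\emph{At most one word fits.} Suppose $b$ and $b'$ fit, with intervals $I_i$ and $I'_j$. Each family covers at least $(1-2\delta)NH$ gaps, and $Y\leq(N+1)H\leq(1+\delta)NH$ for large $m$. The two families thus share at least $(1-5\delta)NH$ gaps. At most $2N$ pairs $I_i,I'_j$ intersect. If $b_i\neq b'_j$, applying \eqref{eq:read} twice to $J=I_i\cap I'_j$ gives $|J|\leq\delta H$. Hence the pairs with $b_i=b'_j$ share at least $(1-7\delta)NH$ gaps in total.

View the intersecting pairs with equal bits as the edges of a bipartite graph. Every vertex cover has at least $(1-7\delta)N/(1+\delta)\geq0.99N$ vertices, so K\"onig's theorem gives a matching of that size. Both families are ordered, so the matching preserves order and yields a common subsequence. Therefore $b=b'$.

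\emph{The stored word fits at all times.} Consider one segment $u_\beta^K$ and its first $\Lambda$ gaps. Their states lie in a finite subset of $U$ that does not depend on $K$. Let $I(t)$ be the interval of their descendants, let $W^j,Z^j,Z^{*j}$ be the processes of the $j$th gap, and put $D^j_t=Z^j_t-\mu_\beta W^j_t$.

An initial subinterval $J$ of $I(t)$ consists of all descendants of the first few gaps and an initial part of the descendants of the next. Therefore
\[
e^{-\lambda t}\Big|\sum_{i\in J}\big(F_t(x_i)-\mu_\beta\big)\Big|
\leq\max_k\Big|\sum_{j\leq k}D^j_0\Big|+\max_k\Big|\sum_{j\leq k}(D^j_t-D^j_0)\Big|+\max_j\big(Z^{*j}_t+|\mu_\beta|W^j_t\big).
\]
We claim that the supremum over $t$ of each term on the right has $L^2$ norm $O(\sqrt\Lambda)$. The first term is bounded independently of $K$, since each copy of $u_\beta$ contributes zero. The second is a submartingale in $t$ built from independent centered summands, so we apply Doob's inequality in $t$, then in $k$, and then Lemma~\ref{lem:max}. For the third, we bound the square of the maximum by the sum of the squares. Doob's inequality gives the same bound for $\sup_t\big|e^{-\lambda t}|I(t)|-\Lambda\big|$.

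Call the segment \emph{good} if, for all $t$ and all subintervals $J\subseteq I(t)$,
\[
\big||I(t)|-\Lambda e^{\lambda t}\big|\leq\frac\delta2\Lambda e^{\lambda t},\qquad
\Big|\sum_{i\in J}\big(F_t(x_i)-\mu_\beta\big)\Big|\leq\frac{\delta\Delta}4\Lambda e^{\lambda t}.
\]
Every subinterval is a difference of two initial ones. We can thus fix $K$ so that each segment is good with probability at least $1-\delta/2$. The segments are independent, so at least $(1-\delta)N$ of them are good with probability tending to $1$, uniformly over codewords.

It remains to replace $t$ by $\hat t$. The quantity $e^{\lambda(\hat t-t)}$ is an average of $m+1$ independent copies of $W_t$. By Doob's inequality, $\sup_t|\hat t-t|\to0$ in probability. With $\theta=e^{\lambda(1-z)(\hat t-t)}$ we have
\[
F_{\hat t}-\mu_\beta=\theta(F_t-\mu_\beta)+(\theta-1)\mu_\beta-\lambda c(\hat t-t).
\]
Once $\sup_t|\hat t-t|$ is below a suitable constant, the interval $I(t)$ of every good segment reads its bit for all $t$. Hence, with probability tending to $1$, the stored word fits at all times.
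\end{IEEEproof}

\section{Random libraries}\label{sec:random}

In this section we determine the asymptotic capacity of a typical insertion law of fixed length $\ell$, at every density other than $1/2$. These are $\tau$-mutation laws with $\tau=\ell+1$. By Claim~\ref{cl:spec}, their $k$-substitution matrices have the same spectrum at all densities.

\begin{theorem}\label{th:random}
Fix $d\geq2$, $\rho\in(0,1]$ and $\epsilon>0$. Let $\cR$ be the set of words obtained in $\lfloor d^{\rho\ell}\rfloor$ independent uniform draws from $\cA^\ell$. With probability tending to $1$ as $\ell\to\infty$, every insertion law with library $\cR$ satisfies the following.
\begin{enumerate}
\item If $\rho<1/2$, then $\cp\geq\cp_0\geq\log d-\epsilon$.
\item If $\rho>1/2$, then the law forgets and $\cp=0$.
\end{enumerate}
\end{theorem}

For the first part we pass to the group $G=\langle\cA\mid\cR\rangle$. Words that are distinct in $G$ are distinct in $\cM$. We will show that words whose length is a large constant multiple of $\ell$ rarely coincide in $G$, and then use hyperbolicity to pass to all lengths.

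We use van Kampen diagrams as in \cite[Ch.~V]{ls}, writing $|D|$ for the number of faces and $|\partial D|$ for the boundary length. A diagram is \emph{reduced} if no two faces are mirror images across a common edge. A Cayley graph is \emph{$\delta$-hyperbolic} if each side of every geodesic triangle lies within distance $\delta$ of the union of the other two. We rely on Gromov's local-to-global principle in the following form.

\begin{theorem}[{\cite[Appendix A]{oll04}, \cite[Proposition 7]{oll06}}]\label{th:local}
For every $c>0$ there are $K_0$ and $c'>0$ with the following property. Consider a finite group presentation whose relators are cyclically reduced and have a common length $\ell$. Suppose that every reduced diagram with at most $K_0$ faces satisfies $|\partial D|\geq c\ell|D|$. Then every word that is trivial in the group bounds a reduced diagram with $|\partial D|\geq c'\ell|D|$, and the Cayley graph is $\delta$-hyperbolic for some integer $\delta\leq\ell/c'$.
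\end{theorem}

The first lemma adapts the counting argument of \cite{oll04,oll06} to words without inverses.

\begin{lemma}\label{lem:count}
Fix $\rho<1/2$ and $K$. There is a constant $C$ such that the following hold with probability tending to $1$.
\begin{enumerate}
\item Every reduced diagram with at most $K$ faces satisfies $|\partial D|\geq(\frac12-\rho)\ell|D|$.
\item For $L\leq K\ell/2$, there are at most $\ell^Cd^L$ pairs $(u,v)\in\cA^L\times\cA^L$ such that $uv^{-1}$ bounds a reduced diagram with at most $K$ faces.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
It suffices to consider diagrams with at most $K$ faces, boundary length at most $K\ell$, and at most two vertices of degree one. For the first part, we treat each maximal disc of a diagram separately. For the second, a vertex of degree one forces a cancellation in the boundary word, which can occur only at the two junctions of $u$ and $v^{-1}$.

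The \emph{shape} of such a diagram records its plane graph, the base point of its boundary, the first edge and direction of each face, and the partition of the faces into classes that carry the same library word. It does not record symbols. By Euler's formula, suppressing the vertices of degree two leaves $O(K)$ edges, each standing for a path of length at most $K\ell$. Hence there are at most $\ell^C$ shapes.

Fix a shape with $F\geq1$ faces and class sizes $m_1\geq\dots\geq m_n\geq1$, and put $m_{n+1}=0$. Let $E_2,E_1,E_0$ be the numbers of edges that have a face on two sides, one side and no side. Then
\[
F\ell=2E_2+E_1,\qquad|\partial D|=E_1+2E_0 .
\]
Each of the $E_2$ interior edges equates position $j$ of some class $i$ with position $j'$ of some class $i'$. In a reduced diagram $(i,j)\neq(i',j')$, and we keep only shapes with this property. Charge the edge to the lexicographically larger pair, and let $k_i$ be the number of charged positions in class $i$. A position of class $i$ is charged at most $m_i$ times, so $E_2\leq\sum_im_ik_i$.

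Let $T_i$ be the number of $i$-tuples of distinct draws that satisfy all equations among the first $i$ classes. Revealing symbols in lexicographic order, each charged position costs a factor $1/d$. Thus
\[
\E T_i\leq d^{x_i},\qquad x_i=\sum_{j\leq i}(\rho\ell-k_j).
\]
Let $\eta=(1-2\rho)/4$ and $y_i=x_i+\eta\ell$. By Markov's inequality and a union bound, with probability tending to $1$ we have $T_i\leq d^{y_i}$ for all shapes and all $i$.

On this event, a shape that is realized has $y_i\geq0$ for all $i$. Summation by parts gives
\begin{align*}
E_1\geq\sum_im_i(\ell-2k_i)&=(1-2\rho)F\ell-2m_1\eta\ell+2\sum_i(m_i-m_{i+1})y_i\\
&\geq\Big(\frac12-\rho\Big)F\ell+2y_n .
\end{align*}
This proves the first part, and it also shows that $T_n\leq d^{E_1/2}$. Given the shape, the pair $(u,v)$ is determined by the library words on the classes and by the symbols on the $E_0$ remaining edges. Each shape therefore yields at most $d^{E_1/2+E_0}=d^L$ pairs. The same bound is clear for shapes without faces.
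\end{IEEEproof}

The second lemma is the rapid decay property of hyperbolic groups \cite{harpe}. We need an explicit constant, so we include the short proof, following the method of \cite{cr}.

\begin{lemma}\label{lem:rd}
Suppose the Cayley graph of $G$ is $\delta$-hyperbolic, and let $\Theta=(L+\delta+2)(2d+1)^{\delta+1}$. If $f,g\geq0$ are finitely supported and $f$ is supported in the ball of radius $L$, then $\|f*g\|_2\leq\Theta^{3/2}\|f\|_2\|g\|_2$.
\end{lemma}
\begin{IEEEproof}
For each $y\in G$ fix a geodesic $[1,y]$. Let $V(y)$ be the set of elements of norm at most $L$ that lie within distance $\delta+1$ of one of its vertices. Then $|V(y)|\leq\Theta$. For a function $\varphi$ on $G$, the matrix
\[
A_\varphi(a,b)=\varphi(ab^{-1})\,\mathbf 1\{a\in V(ab^{-1})\}
\]
therefore has Frobenius norm at most $\Theta^{1/2}\|\varphi\|_2$.

Let $x$ have norm at most $L$, and let $y\in G$. By hyperbolicity, some vertex $a$ of $[1,x]$ is within distance $\delta+1$ of a vertex of $[1,xy]$ and of a vertex of $x[1,y]$. Put $b=x^{-1}a$ and $c=(xy)^{-1}a$. Then $x=ab^{-1}$, $y=bc^{-1}$ and $xy=ac^{-1}$, while $a\in V(x)\cap V(xy)$ and $b\in V(y)$. With $h=f*g$, the Cauchy--Schwarz inequality gives
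\[
\|h\|_2^2=\sum_{x,y}f(x)g(y)h(xy)\leq\sum_{a,b,c}A_f(a,b)A_g(b,c)A_h(a,c)\leq\Theta^{3/2}\|f\|_2\|g\|_2\|h\|_2 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:random}]
Let $\rho<1/2$, and take $K_0,c'$ from Theorem~\ref{th:local} with $c=1/2-\rho$. Fix an integer $K_1>3\log(2d+1)/(c'\epsilon)$ and put $L=K_1\ell$. Assume the conclusions of Lemma~\ref{lem:count} with $K\geq\max\{K_0,2K_1,2K_1/c'\}$.

Library words contain no inverses, so they are cyclically reduced and Theorem~\ref{th:local} applies. In particular, every equality $u=v$ in $G$ with $u,v\in\cA^L$ has a reduced diagram with at most $2K_1/c'$ faces. Let $\mu$ be the distribution in $G$ of a uniform word from $\cA^L$. The second part of Lemma~\ref{lem:count} gives $\|\mu\|_2^2\leq\ell^Cd^{-L}$. By Lemma~\ref{lem:rd}, for every $j\geq1$,
\[
\|\mu^{*j}\|_2^2\leq\big(\Theta^3\ell^Cd^{-L}\big)^j .
\]
The support of $\mu^{*j}$ has at least $\|\mu^{*j}\|_2^{-2}$ elements and at most $g_{jL}$. By \eqref{eq:zero} and $\delta\leq\ell/c'$,
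\[
\cp_0\geq\log d-\frac{3\log\Theta+C\log\ell}{K_1\ell}\geq\log d-\frac{3\log(2d+1)}{c'K_1}-o(1).
\]
This exceeds $\log d-\epsilon$ for large $\ell$.

Now let $\rho>1/2$, and let $N$ be the number of draws. With probability tending to $1$, every symbol begins some library word. Every element of $\cM$ then has a right inverse, so $\cM$ is a group.

For symbols $a\neq b$, let $T$ count the ordered pairs of draws of the form $(va,vb)$. Then $\E T=N(N-1)d^{-\ell-1}\to\infty$. Pairs with no common draw are independent. Two pairs that share one draw are both counted with probability at most $d^{-2\ell-1}$. Hence the variance of $T$ is at most $\E T+O((\E T)^2/N)$, and $T>0$ with probability tending to $1$. In the group $\cM$, the relation $va=vb$ gives $a=b$. Thus all symbols are equal in $\cM$, and Theorems~\ref{th:forget} and~\ref{th:converse} finish the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

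We studied how much of its starting word a mutation system with context-independent insertions retains. Although the limiting $k$-tuple frequencies never depend on that word, the capacity can be zero or arbitrarily close to $\log d$. We characterized the laws that forget, showed that every infinite monoid permits permanent storage at a positive rate, and located the threshold between the two extremes for random libraries.

We did not determine when the capacity is positive for a finite monoid with unequal symbols. Such a law does not forget, and Claim~\ref{cl:code} gives a sufficient condition, which we do not expect to be necessary. The rate in Theorem~\ref{th:inf} is not explicit, and we make no claim about the complexity of the decoders. It would also be interesting to find the capacity of random $\tau$-mutation laws that replace symbols instead of preserving them, since Lemma~\ref{lem:key} relies on the survival of the marked symbol.

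\appendix

\begin{IEEEproof}[Proof of Claim~\ref{cl:spec}]
Regard a row vector $g$ as a function on $\cA^k$, and apply it to a longer word by keeping the first $k$ symbols. For $\vartheta(a)=ar$, the definition of $\bM^{(k)}$ in \cite{elishco,koram} reads
\[
(g\bM^{(k)})(v)=\E\sum_{j=0}^{k-1}g(v_0\cdots v_j\,r\,v_{j+1}\cdots v_{k-1})+\E\sum_sg(s\,v_1\cdots v_{k-1}),
\]
where $s$ ranges over the non-empty suffixes of $r$. Let $V_i$ be the space of functions of $v_0,\dots,v_{i-1}$, and let $V'_i$ be the space of functions of $v_1,\dots,v_{i-1}$. On the constants $V_0$, the matrix acts as $k+\lambda=\tau+k-1$.

Let $g\in V_i$ with $1\leq i\leq k$. The $k-i+1$ terms with $j\geq i-1$ equal $g$. The term with $|s|=1$ lies in $V'_i$, and it equals $g$ if $g\in V'_i$. All other terms lie in $V_{i-1}$. The matrix thus acts as $k-i+1$ on $V_i/(V_{i-1}+V'_i)$, and as $k-i+2$ on $(V_{i-1}+V'_i)/V_{i-1}$, which is the zero space for $i=1$. This determines the characteristic polynomial.

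The eigenvalue $k$ comes only from functions of $v_0$ alone and of $v_1$ alone. For these, $g\bM^{(k)}-kg$ is constant, so adding a constant to $g$ gives an eigenvector. Hence $k$ is semisimple. By \cite{elishco} (restated in \cite[Theorem II.7]{koram}), if $\tau+k-1$ is simple and every non-semisimple eigenvalue has real part less than $k$, the frequencies converge in probability to the normalized right eigenvector of $\tau+k-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:max}]
For a function $g$ on $U$, the sum $\sum_ig(x_i)$ has drift $\lambda\sum_iQg(x_i)$. Its mean is therefore $e^{\lambda t}\E g(\xi_t)$, where $\xi_t$ starts at $x$ and jumps according to $Q$ at rate $\lambda$. Each jump changes $\omega$ by at most $1$, so
\begin{equation}\label{eq:mean}
\E\sum_i\omega(x_i)^2\leq Ce^{\lambda t}(1+t)^2\omega(x)^2 .
\end{equation}
We also have $\omega(x_i)\leq\omega(x)+Y_t$. Hence all the processes below have finite moments on bounded time intervals.

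In both cases in the definition of a signal, $\partial_tF_t+\lambda(Q-I)F_t=0$. Thus $Z_t$ has zero drift and is a martingale, and the same holds for $W_t$. Put $\sigma=\Re z>1/2$. An insertion at time $t$ into a gap in state $y$ changes $Z_t$ by at most $C(1+t)e^{-\lambda\sigma t}\omega(y)$. Summing squared jumps, and using \eqref{eq:mean} and Doob's inequality, we obtain
\[
\E\sup_t|Z_t|^2\leq C\omega(x)^2\Big(1+\int_0^\infty(1+t)^4e^{\lambda(1-2\sigma)t}\,dt\Big)\leq C\omega(x)^2 .
\]
The bound for $W_t$ follows in the same way.

For $Z^*$, define
\[
B_T=\sup_{x\in U}\frac1{\omega(x)}\Big\|\sup_{t\leq T}Z^*_t\Big\|_{L^2},
\]
which is finite for every $T$. Fix $s>0$. The gaps present at time $s$ start conditionally independent copies of the process, which we index by $i$. Since $F_t=e^{\lambda(1-z)s}F_{t-s}-\lambda cs$, for $t\geq s$ we have
\[
Z^*_t\leq e^{-\lambda\sigma s}\sum_i|Z^i_{t-s}|+\lambda|c|s\,W_t+e^{-\lambda\sigma s}\max_iZ^{*i}_{t-s}.
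\]
The suprema of the first two terms have $L^2$ norm at most $C_s\omega(x)$, where $C_s$ does not depend on $T$. In the last term, bound the squared maximum by the sum of the squares and apply \eqref{eq:mean}. Including the times $t\leq s$, we get
\[
B_T\leq B_s+2C_s+C(1+s)e^{-\lambda(\sigma-1/2)s}B_T .
\]
Choose $s$ so that the coefficient of $B_T$ on the right is at most $1/2$. Then $B_T\leq2B_s+4C_s$ for all $T$, and the lemma follows by monotone convergence.
\end{IEEEproof}

\end{document}
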